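# A Short Proof of Marginal Cost Pricing for Traffic Assignment with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In traffic assignment with recourse, links have finitely many random states, which are redrawn at every visit, and travelers follow routing policies that may cycle. Rambha, Boyles, Unnikrishnan, and Stone showed that the equilibria of this model are the solutions of a Beckmann-type program, and that state-dependent marginal cost tolls turn this program into the system optimal one. A short, self-contained proof of both statements is given for positive, continuous, nondecreasing delay functions, assumed differentiable wherever tolls are involved. It consists of one double count and one derivative along a line segment. For strictly increasing delays, it also shows that marginal tolls fixed at a system optimum make every equilibrium system optimal. For tolls that vary with the flow, this conclusion is proved when the total delay on each link-state is convex, and an example shows that it can fail otherwise.

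**Keywords:** equilibrium with recourse; marginal cost pricing; routing policies; double counting

## 1 Introduction

When incidents or weather change the condition of a road, a traveler who learns of it on the way may revise the rest of the trip. The object of choice is then a policy rather than a path. The resulting steady state, called user equilibrium with recourse (UER), was studied by Unnikrishnan and Waller (2009) in acyclic networks and by Boyles (2009) in networks with cycles. Rambha et al. (2018) introduced the corresponding system optimum with recourse (SOR) and carried the tolls of Pigou (1920) over to this setting. Their main result has two parts, Propositions 1 and 2 of their paper. The equilibria are exactly the minimizers of an objective of the type used by Beckmann et al. (1956). Moreover, once each link-state is charged its marginal external cost, the minimizers of that objective are exactly the system optima.

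Cycles are what make their proof laborious, since flows and policy costs are then defined only implicitly. The authors rewrite both as matrix equations over link-states and derive the total travel time by a first matrix calculation. They then substitute the inverse matrices into a Lagrangian, and identify the Karush–Kuhn–Tucker (KKT) conditions with equilibrium by a second matrix calculation. The tolls are handled through integration by parts.

The contribution of this paper is a proof of the same result in which these equations never have to be solved. Multiplying the cost equation at each node by the flow through that node, and summing, shows that the total cost is the same whether it is counted by traveler or by link-state. This identity replaces both matrix calculations. A derivative in one variable then replaces the Lagrangian and the KKT conditions, and the same derivative serves for both the equilibrium and the tolls. The result is stated as Proposition 3, with the continuity and differentiability assumptions that the original proof uses implicitly.

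To see the identity at work, take the network of Waller and Ziliaskopoulos (2002), also used by Rambha et al. Links (1,2), (2,3), and (3,1) cost 1 each. Link (3,4) costs 1 with probability 0.1 and costs 101 otherwise. One unit of demand travels from node 1 to node 4, circling until (3,4) is cheap. Its expected cost satisfies $C=2+0.1+0.9(1+C)$, so $C=30$. The flow through node 1 satisfies $\eta=1+0.9\eta$, so the four links carry 10, 10, 9, and 1 units, all at unit cost. The total is again 30.

Both ingredients have a history. The double count is the pairing of values with occupation measures in the linear programming approach to Markov decision processes (Manne, 1960; Puterman, 1994). Related identities underlie strategy-based transit assignment (Nguyen and Pallottino, 1988; Spiess and Florian, 1989). The derivative along a segment is the classical variational argument for deterministic networks (Smith, 1979; Dafermos, 1980). No novelty is claimed for either idea, and in a deterministic network the proof below does not improve on the textbook one. The simplification is that recourse and cycles add only one line of algebra to it.

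The proof should also be compared with two other approaches. The first treats the problem as a congestion game on a Markov decision process. Potentials for finite-horizon games of this kind are related to equilibria through KKT conditions (Calderone and Sastry, 2017; Li et al., 2019; Liu et al., 2026). Yao and Zhang (2026) allow an unbounded horizon, but they smooth the travelers' choices and obtain flows by differentiating the value function. The second approach is to invoke the theory of nonatomic congestion games (Roughgarden and Tardos, 2004). One must then construct the expected number of times each policy uses each link-state, check that these numbers reproduce both the costs and the flows, and import the characterizations of equilibria and optima from that theory. Here no such coefficients are constructed and no equilibrium theorem is imported.

Section 2 sets out the model, and Section 3 contains the entire proof. Section 4 shows that a convexity assumption appearing in one implication cannot be removed. Section 5 concludes.

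## 2 Preliminaries

Let $G=(N,A)$ be a finite, strongly connected network, and let $Z\subseteq N$ be its set of zones. The demand from $u\in N$ to $v\in Z$ is $d_{uv}\ge 0$, and it vanishes unless $u$ and $v$ are distinct zones. Each link has finitely many states. A *link-state* $a$ is a link together with one of its states; its tail is $i(a)$, its head is $j(a)$, and $S$ is the set of all link-states. Each $a\in S$ has a continuous, nondecreasing delay function $t_a:[0,\infty)\to(0,\infty)$. Derivatives at an endpoint of an interval are one-sided.

At each visit to a node, a traveler observes the states of the outgoing links, drawn afresh from a fixed joint distribution. A *policy* for destination $v$ stops at $v$, and at every other node selects an outgoing link as a function of this observation. Let $\Pi_v$ be the set of such policies that reach $v$ with probability one from every node; these are the non-waiting policies terminating at $v$ of Rambha et al. (2018). The set $\Pi_v$ is finite, and it is nonempty because $G$ is strongly connected. Put $\Pi=\bigcup_{v\in Z}\Pi_v$. For $\pi\in\Pi_v$, let $\rho_a^\pi$ be the probability that a traveler at $i(a)$ leaves by $a$. In particular, $\rho^\pi_a=0$ if $i(a)=v$.

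Given fixed link-state costs $\mathbf c\in\mathbb R^S$, the expected cost $C_i^\pi=C_i^\pi(\mathbf c)$ of following $\pi$ from node $i$ is defined by

$$
C_i^\pi=\sum_{a:\,i(a)=i}\rho_a^\pi\left(c_a+C^\pi_{j(a)}\right)\qquad\forall\, i\in N. \tag{1}
$$

At the destination this reads $C_v^\pi=0$.

Let $y_u^\pi$ be the flow that starts at $u$ and follows $\pi$. The vector $\mathbf y$ is *feasible* if

$$
\mathbf y\ge \mathbf 0,\qquad \sum_{\pi\in\Pi_v}y_u^\pi=d_{uv}\qquad\forall\, u\in N,\ v\in Z. \tag{2}
$$

The flows $\eta_i^\pi$ through nodes and $x_a^\pi$ on link-states are defined by

$$
x_a^\pi=\rho_a^\pi\,\eta^\pi_{i(a)},\qquad \eta_i^\pi=y_i^\pi+\sum_{a:\,j(a)=i}x_a^\pi . \tag{3}
$$

The total flow on $a$ is $x_a=\sum_{\pi\in\Pi}x_a^\pi$. Eliminating $\eta$ from (3) gives the constraints $\mathbf A_\pi\mathbf x^\pi=\mathbf b^\pi$ of Rambha et al.

These definitions are well posed, as the statement of their result presupposes. Indeed, let $Q_{ij}$ be the sum of $\rho_a^\pi$ over the link-states from $i$ to $j$. The $i$-th row sum of $\mathbf Q^k$ is the probability that a trip from $i$ uses at least $k$ links, so $\mathbf Q^k\to \mathbf 0$. Hence $\mathbf I-\mathbf Q$ has the nonnegative inverse $\sum_{k\ge0}\mathbf Q^k$. Since (1) and (3) are linear systems in $C^\pi$ and $\eta^\pi$ with matrices $\mathbf I-\mathbf Q$ and $\mathbf I-\mathbf Q^T$, they have unique solutions. Thus $\mathbf x=\mathbf x(\mathbf y)$ is linear in $\mathbf y$, and is nonnegative when $\mathbf y$ is feasible.

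## 3 Equilibrium, System Optimum, and Tolls

We begin by counting the total cost in two ways.

**Proposition 1.** *For every $\mathbf c\in\mathbb R^S$ and every feasible $\mathbf y$,*

$$
\sum_{\pi\in\Pi}\sum_{u\in N}y_u^\pi\,C_u^\pi(\mathbf c)=\mathbf c\cdot\mathbf x(\mathbf y). \tag{4}
$$

*Proof.* Fix $\pi$. Multiply (1) by $\eta_i^\pi$, sum over $i$, and use the two equations of (3) in turn:

$$
\sum_i\eta_i^\pi C_i^\pi=\sum_a x_a^\pi\left(c_a+C^\pi_{j(a)}\right)=\sum_a x_a^\pi c_a+\sum_i\left(\eta_i^\pi-y_i^\pi\right)C_i^\pi .
$$

Cancel $\sum_i\eta_i^\pi C_i^\pi$ and sum over $\pi$. ■

Taking $c_a=t_a(x_a)$ shows that the total expected travel time (TETT) equals $\sum_a x_at_a(x_a)$. The two programs of interest minimize the following objectives over feasible $\mathbf y$, with $\mathbf x=\mathbf x(\mathbf y)$:

$$
\text{(SOR)}\quad\sum_{a\in S}x_at_a(x_a),\qquad\qquad \text{(UER)}\quad\sum_{a\in S}\int_0^{x_a}t_a(\xi)\,d\xi .
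$$

Both have optimal solutions, since the objectives are continuous and the set (2) is nonempty and compact.

A feasible $\mathbf y$ is an *equilibrium* for the cost functions $h=(h_a)_{a\in S}$ if it uses only cheapest policies at the costs $c_a=h_a(x_a)$ that it induces. That is,

$$
y_u^\pi>0\ \Rightarrow\ C_u^\pi(\mathbf c)=\min_{\pi'\in\Pi_v}C_u^{\pi'}(\mathbf c)\qquad\forall\, u\in N,\ v\in Z,\ \pi\in\Pi_v. \tag{5}
$$

Each objective above is a sum of functions of one variable, so the two can be treated together.

**Proposition 2.** *Let $f_a:[0,\infty)\to\mathbb R$ be differentiable for each $a\in S$, and let $F(\mathbf x)=\sum_af_a(x_a)$. Every feasible $\mathbf y$ minimizing $F(\mathbf x(\mathbf y))$ is an equilibrium for the cost functions $(f_a')$. If every $f_a$ is convex, the converse also holds.*

*Proof.* Fix a feasible $\mathbf y$, and put $\mathbf x=\mathbf x(\mathbf y)$ and $c_a=f_a'(x_a)$. For any feasible $\mathbf z$, put $\mathbf w=\mathbf x(\mathbf z)$. The objective along the feasible segment from $\mathbf y$ to $\mathbf z$ is $g(\lambda)=F(\mathbf x+\lambda(\mathbf w-\mathbf x))$, $0\le\lambda\le1$. By (4),

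$$
g'(0)=\mathbf c\cdot(\mathbf w-\mathbf x)=\sum_{\pi,u}z_u^\pi C_u^\pi(\mathbf c)-\sum_{\pi,u}y_u^\pi C_u^\pi(\mathbf c).
$$

With $\mathbf c$ fixed, the first sum is smallest exactly when $\mathbf z$ places each demand $d_{uv}$ on its cheapest policies. Therefore $\mathbf y$ is an equilibrium if and only if $g'(0)\ge0$ for every $\mathbf z$.

A minimizer clearly has this property. Conversely, if $\mathbf y$ has this property and the $f_a$ are convex, then $F(\mathbf w)=g(1)\ge g(0)+g'(0)\ge F(\mathbf x)$ for every $\mathbf z$. ■

When $t_a$ is differentiable, the marginal cost toll at flow $\xi$ is $\xi t_a'(\xi)$, measured in units of time. The tolled cost is

$$
\hat t_a(\xi)=t_a(\xi)+\xi t_a'(\xi)=\bigl(\xi t_a(\xi)\bigr)' . \tag{6}
$$

The main result now follows by choosing $f_a$. Parts (a) and (b) are Propositions 1 and 2 of Rambha et al. (2018). Parts (c) and (d) state what they mean for tolled equilibria.

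**Proposition 3.** *Let the delay functions be positive, continuous, and nondecreasing. In (b)–(d), assume also that they are differentiable.*

*(a) The optimal solutions of (UER) are exactly the equilibria for $t$.*

*(b) The program (UER) with $\hat t$ in place of $t$ has the same optimal solutions as (SOR).*

*(c) Every optimal solution of (SOR) is an equilibrium for $\hat t$. If every $\xi t_a(\xi)$ is convex, the converse also holds.*

*(d) Suppose that every $t_a$ is strictly increasing. Let $\mathbf y^*$ be optimal for (SOR), put $\mathbf x^*=\mathbf x(\mathbf y^*)$, and fix the tolls $\tau_a=x_a^*t_a'(x_a^*)$. Then a feasible $\mathbf y$ is an equilibrium for $t+\tau$ if and only if $\mathbf x(\mathbf y)=\mathbf x^*$. In particular, all such equilibria are system optimal.*

*Proof.* (a) Apply Proposition 2 to the convex functions $f_a(\xi)=\int_0^\xi t_a$.

(b) By (6), $\int_0^{x_a}\hat t_a=x_at_a(x_a)$, so the two objectives coincide.[^1]

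(c) Apply Proposition 2 to $f_a(\xi)=\xi t_a(\xi)$.

(d) The costs $t+\tau$ and $\hat t$ agree at $\mathbf x^*$, so by (c), $\mathbf y^*$ is an equilibrium for $t+\tau$. By (a), the equilibria for $t+\tau$ are the minimizers of $\sum_a\int_0^{x_a}(t_a+\tau_a)$. This function of $\mathbf x$ is strictly convex, so $\mathbf x^*$ is its only minimizer on the convex set of attainable link-state flows. ■

[^1]: For continuously differentiable delays this is the elementary fundamental theorem of calculus. In general, $\xi t_a(\xi)$ is nondecreasing, so its derivative is Lebesgue integrable on bounded intervals. If $f$ is differentiable at every point of $[0,b]$ and $f'$ is integrable there, then $f(b)-f(0)=\int_0^b f'$ (Rudin, 1987, Theorem 7.21).

## 4 The Role of Convexity

Parts (a) and (b) do not by themselves imply that every equilibrium for $\hat t$ is system optimal, because $\hat t$ need not be nondecreasing. Rambha et al. (2018) state that strictly increasing delays make the SOR objective strictly convex. This is true of the Bureau of Public Roads functions in their experiments, but it is not true in general. The difficulty is already familiar in deterministic models, where convexity of $\xi t(\xi)$ is a customary assumption (Roughgarden and Tardos, 2004).

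For example, consider the network with links (1,2), (2,4), (1,3), (3,4), and (4,1). Give each link a single state and the positive, smooth, strictly increasing delay function

$$
t(\xi)=2-\frac1{(1+\xi)^2}.
$$

Suppose that 6 units travel from node 1 to node 4. There are two policies for this destination, one for each route. By symmetry, sending 3 units along each route is an equilibrium for $\hat t$, and its TETT is $12\,t(3)=24-\tfrac34$. Sending 1 unit along one route and 5 along the other gives

$$
2\,t(1)+10\,t(5)=24-\tfrac79<24-\tfrac34 .
$$

The tolled equilibrium is thus not system optimal, and no proof can dispense with the extra assumption in the converse of (c).

Part (d) shows that the tolls still achieve their purpose under the original assumptions, provided that they are evaluated at a system optimum and then held fixed for each link-state. This is how Rambha et al. compute the tolls in their introductory example. It is also the usual form of marginal tolls in deterministic networks (Bergendorff et al., 1997).

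## 5 Summary

The equilibrium characterization and the marginal cost pricing theorem for traffic assignment with recourse were derived from a single accounting identity and a derivative along a segment. Cyclic policies need no separate treatment, because the terms that carry cost from one node to the next cancel in the identity. With differentiable, strictly increasing delays, marginal tolls fixed at a system optimum always induce its link-state flows. Tolls that vary with the flow make every equilibrium optimal when total link-state delays are convex, and may fail to do so otherwise.

The argument relies on the state probabilities being independent of the flows, which is what makes $\mathbf x$ linear in $\mathbf y$. Finding an equally direct treatment when congestion itself changes the likelihood of incidents is a natural topic for further work.
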